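\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Minimax-Optimal Distributed Prediction-Correction\\ for Time-Varying Nash Equilibrium Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately networked players can track the Nash equilibrium of a time-varying strongly monotone game with $\tau$ communication rounds per sampling period $h$. Chen, Ma, Yi and Hong obtained an error of order $h^2$. Let $\kappa$ be the condition number, $D$ the network diameter, and $c_p$ a bound on the $p$th derivative of the equilibrium. For every $p$, we give a distributed prediction-correction algorithm with asymptotic error $c_p\,O(p\kappa^2Dh/\tau)^p$ when $1\le\tau\le D$, and $c_p\,O(p\kappa Dh/\tau)^p$ when $D<\tau\le p\kappa D$. For larger $\tau$ the error decays exponentially in $\tau/(\kappa D)$. For $\kappa\ge12$, we prove that these dimension-free bounds are optimal on every connected graph, up to the absolute constants in the base and in the exponential rate. The lower bound covers randomized algorithms with unlimited memory and message length. The trade-off between rounds and accuracy therefore has a threshold: passing from $\tau=D$ to $\tau=D+1$ divides the optimal error by $\Theta(\kappa)^p$. A multi-robot example illustrates the gain from higher-order prediction.
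\end{abstract}

\section{Introduction}
Noncooperative games model decision making in traffic systems, power grids and robot teams. When the environment changes, the Nash equilibrium (NE) moves, and the players have to follow it using only local gradients and a few messages per sample.

Chen, Ma, Yi and Hong~\cite{CMYH} proposed a distributed prediction-correction algorithm (DPCA) for this task. It combines a two-point extrapolation with $\tau\ge1$ consensus-gradient steps, and their Theorem~1 bounds its error by $C_1\gamma^k+C_2h^2$. Other trackers for games and variational inequalities have errors of first order in the motion of the solution~\cite{MYC,BBG,HSG}. Higher orders are known in centralized optimization. Kamijima, Marumo and Takeda~\cite{KMT} obtain $O(h^p)$ by Lagrange extrapolation of past iterates, provided that each correction contracts by a factor below $1/(2^p-1)$. This takes many steps per sample on an ill-conditioned problem. Lin, Hou and Zeng~\cite{LHZ} reduce the correction effort by using extrapolation weights of minimal $\ell_1$ norm, with closed forms for orders two and three.

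Less is known about the limits of tracking. There are lower bounds for centralized optimization, on the error under bounded drift~\cite{MBD} and on the rate of exact tracking~\cite{VSB}. Round lower bounds for distributed saddle problems~\cite{LRS} and delayed variational inequalities~\cite{Delay} concern a fixed operator. To our knowledge, the best achievable error for distributed NE tracking has not been determined, even for $p=2$.

The aim of this paper is to determine it for all $p$ and $\tau$. Our contributions are the following.

1) We design an algorithm with error $O(h^p)$ for every $p\ge1$ and every $\tau\ge1$, with explicit constants (Theorem~\ref{T1}). For $p=2$ and $\tau=1$, its bound is $O((D/N)^2)$ times that of~\cite{CMYH}, where $N$ is the number of players.

2) We prove a matching lower bound for all distributed gradient-based algorithms (Theorem~\ref{T2}). It holds on every connected graph with vector strategies. With the scalar strategies of~\cite{CMYH}, it holds on a suitable graph of each diameter.

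3) We show that the optimal dependence on the condition number drops from $\kappa^{2p}$ to $\kappa^p$ exactly at $\tau=D+1$ (Corollary~\ref{C1}). Below this threshold, extragradient steps, momentum and additional local gradient evaluations cannot improve the exponent.

The lower bound builds on chain constructions~\cite{Nes}, their placement on distant nodes~\cite{Sca}, and random rotations with dead zones~\cite{WS}. A $\kappa^2$ barrier is known in static optimization under a restricted secant inequality~\cite{GGIM}. Our additions are a game in which communication delay creates such a barrier despite strong monotonicity, and a smooth NE trajectory that sustains it.

Section~2 states the problem, and Section~3 describes the algorithm. Section~4 proves the two bounds, Section~5 treats an example, and Section~6 concludes.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or sequence and the spectral norm of a matrix. The vector $[x_i]_{i\in\mathcal V}$ stacks the $x_i$, and $[s]_+=\max\{s,0\}$. For a sequence $(\phi_s)_{s\ge0}$, put $(\Delta\phi)_s=\phi_s-\phi_{s+1}$. For $i\in\{1,2\}$, put $i'=3-i$.

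\section{Problem Formulation}
The players $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are the nodes of an undirected connected graph of diameter $D$. Player $i$ has a strategy $x_i\in\R^{n_i}$ and a private cost $J_i^t(x_i,x_{-i})$ that is differentiable in $x_i$. The pseudogradient is $F^t(x)=[\nabla_iJ_i^t(x)]_{i\in\mathcal V}$. Under Assumption~\ref{A2} below, it has a unique zero $x^*(t)$, which is the NE at time $t\ge0$.

\begin{assumption}\label{A1}
For some integer $p\ge1$, the trajectory $x^*$ is $p$ times differentiable and $\|(x^*)^{(p)}(t)\|\le c_p$ for all $t\ge0$.
\end{assumption}

\begin{assumption}\label{A2}
There are $0<\mu\le\ell$ such that, for all $t,x,y$,
\[
\langle F^t(x)-F^t(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F^t(x)-F^t(y)\|\le\ell\|x-y\|.
\]
We write $\kappa=\ell/\mu$.
\end{assumption}

\begin{remark}
The setting of~\cite{CMYH} is the case $p=2$, $n_i=1$, with an additional bound on $\dot x^*$. There each $\nabla_iJ_i^t$ is $\theta$-Lipschitz \cite[Lemma~1]{CMYH}, so one can take $\ell\le\sqrt N\theta$.
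\end{remark}

The game is sampled at $t_k=kh$, and sample $k$ consists of the rounds $k\tau+1,\dots,(k+1)\tau$. In each of these rounds, player $i$ first evaluates $\nabla_iJ_i^{t_k}$ at up to $Q$ adaptively chosen points and then exchanges messages with its neighbors. After the last round it plays $x_{i,k}$, and we write $x_k=[x_{i,k}]_{i\in\mathcal V}$. A \emph{distributed algorithm} is any measurable rule of this form. It may use shared randomness, unlimited memory and unlimited messages, and it may know the graph and all the constants above. The DPCA is such a rule with $Q=1$.

Our bounds are expressed through the rate $\sigma$ and the decreasing function $\Phi_p$ given by
\begin{equation}\label{sigma}
\sigma=\begin{cases}\tau/(\kappa^2D),&\tau\le D,\\ \tau/(\kappa D),&\tau>D,\end{cases}
\qquad\qquad
\Phi_p(s)=e^{-s}\Big(1+\frac ps\Big)^p,\quad s>0.
\end{equation}

\section{Algorithm Design}
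Algorithm~1 groups the samples into stages of $B$ samples and duration $H=Bh$. In stage $j$, all players compute the same approximation $z_j$ of $x^*(jH)$. Each player uses at most one gradient per round, and a message contains at most one joint strategy vector. The stage length $B$ and the contraction exponent $\omega$ of a stage are
\begin{equation}\label{Bomega}
(B,\omega)=\begin{cases}\big(\lceil D/\tau\rceil,\ 1/(2\kappa^2)\big),&\tau\le D,\\[2pt]
\big(\lceil 2D/\tau\rceil,\ n_e/(5\kappa)\big),&\tau>D,\end{cases}
\qquad n_e=\max\{1,\lfloor\tau/(2D)\rfloor\}.
\end{equation}

\textbf{The prediction step design:} A weak correction can only stabilize a predictor whose weights have $\ell_1$ norm close to one, a principle also used in~\cite{CMYH,LHZ}. We space the nodes quadratically. This imitates the clustering of Chebyshev nodes, which minimize that norm~\cite{EFJ}. Let $q=\lceil10/\omega\rceil$. For $\xi\in[1,2]$ and $0\le l<p$, define the lags and the Lagrange weights
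\begin{equation}\label{weights}
s_l=\xi+ql^2,\qquad a_l^p(\xi)=\prod_{0\le l'<p,\ l'\ne l}\frac{s_{l'}}{s_{l'}-s_l}.
\end{equation}
For $p=2$ and $\xi=1$, these are the weights $(q+1)/q$ and $-1/q$ of the DPCA.

When the correction is strong, we shorten the memory by composing predictors of lower order. Let $L=\min\{p,\max\{1,\lfloor\omega/10\rfloor\}\}$, and split $p=p_1+\dots+p_L$ with $1\le p_\iota\le\lceil p/L\rceil$. Define $b_1,\dots,b_M$ by the polynomial identity
\begin{equation}\label{filter}
1-\sum_{s=1}^Mb_sX^s=\prod_{\iota=1}^L\Big(1-\sum_{l=0}^{p_\iota-1}a_l^{p_\iota}(1)X^{1+ql^2}\Big),
\qquad M=\sum_{\iota=1}^L\big(1+q(p_\iota-1)^2\big)\le qp^2.
\end{equation}

\textbf{The correction step design:} Write $F=F^{jH}$. If $\tau\le D$, the correction $\mathcal T_j$ is the gradient step
\begin{equation}\label{gd}
y^+=y-\frac{\mu}{\ell^2}F(y).
\end{equation}
If $\tau>D$, it consists of $n_e$ extragradient steps~\cite{Kor},
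\begin{equation}\label{eg}
\bar y=y-\frac1{2\ell}F(y),\qquad y^+=y-\frac1{2\ell}F(\bar y).
\end{equation}
Each update in \eqref{gd} or \eqref{eg} takes $D$ rounds. Player $i$ computes the $i$th block in the first round, and the blocks are relayed until all players hold the whole vector.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.93\linewidth}}
\toprule
\textbf{Algorithm 1} Distributed prediction-correction of order $p$ (player $i$).\\
\midrule
\textbf{Initialization:} Take a common vector $z_{-1}$, for example zero.\\
1: \textbf{For} stages $j=0,1,2,\dots$, covering the samples $k=jB+s$, $0\le s<B$, \textbf{do}\\
2: \quad Predict $z_{j|j-1}=z_{j-1}$ if $j<M$, and $z_{j|j-1}=b_1z_{j-1}+\dots+b_Mz_{j-M}$ otherwise.\\
3: \quad Correct $z_j=\mathcal T_j(z_{j|j-1})$ over the network.\\
4: \quad If $B=1$, set $x_k^i=z_j$.\\
5: \quad If $B>1$, set $x_k^i=z_{j-1}$ if $j<M$, and $x_k^i=\sum_{l<p}a_l^p(1+s/B)\,z_{j-1-ql^2}$ otherwise.\\
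6: \quad At sample $k$, play the $i$th block of $x_k^i$.\\
7: \textbf{end for}\\
\bottomrule
\end{tabular}
\end{table}

Line~5 uses only completed stages, so it runs in parallel with line~3. All the estimates $x_k^i$ coincide with the played profile $x_k$.

\section{Main Result}
We bound the prediction and correction errors in Lemmas~\ref{L1} and~\ref{L2} and combine them in Theorem~\ref{T1}. Lemmas~\ref{L3}--\ref{L5} then lead to the lower bound in Theorem~\ref{T2}. All lemmas are proved in the Appendix.

\begin{lemma}\label{L1}
For all integers $p,q\ge1$ and $\xi\in[1,2]$, the weights $a_l=a_l^p(\xi)$ satisfy
\[
0<a_0\le e^{1.65\xi/q},\qquad \sum_{l\ge1}|a_l|\le\frac{3.3\,\xi}{q}a_0,\qquad \sum_{l\ge0}|a_l|\le e^{4.95\xi/q}.
\]
If a vector function $f$ satisfies $\|f^{(p)}\|\le c$ on $[t-s_{p-1}H,t]$, then
\[
\Big\|f(t)-\sum_la_lf(t-s_lH)\Big\|\le R_p(\xi)\,cH^p,\qquad
R_p(\xi)=\frac1{p!}\prod_ls_l\le\xi\big((\xi+q)p\big)^{p-1}.
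\]
\end{lemma}

\begin{lemma}\label{L2}
Let Assumption~\ref{A2} hold. The correction $\mathcal T_j$ evaluates gradients only during sample $jB$ and finishes within stage $j$. Moreover, $\omega/B\ge\sigma/20$ and, for all $y$,
\begin{equation}\label{contract}
\|\mathcal T_j(y)-x^*(jH)\|\le e^{-\omega}\|y-x^*(jH)\|.
\end{equation}
\end{lemma}

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold. For every $\tau\ge1$ and $h>0$, Algorithm~1 satisfies
\begin{equation}\label{upper}
\|x_k^i-x^*(t_k)\|\le C_1\gamma^k+c_p(41h)^p\,\Phi_p(\sigma/20)\qquad(i\in\mathcal V,\ k\ge0),
\end{equation}
where $\gamma=e^{-1/(2qp^2B)}$ and $C_1$ depends only on the errors of the first $M$ stages.
\end{theorem}

\begin{proof}
Put $\gamma_0=\gamma^B$, so that $\gamma_0^{-M}\le\sqrt e$. We first show that
\begin{equation}\label{gain}
\sum_s|b_s|\le e^{\omega/2},\qquad \sum_s|b_s|\gamma_0^{-s}\le e^{\omega}.
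\end{equation}
If $L=1$, Lemma~\ref{L1} bounds the first sum by $e^{4.95/q}$ and the second by
\[
e^{1.65/q}\big(e^{0.5/q}+3.3\sqrt e/q\big)\le e^{7.6/q}.
\]
Since $10/q\le\omega$, this gives \eqref{gain}. If $L\ge2$, then $\omega\ge10L$ and $q=1$. The first sum is at most $(1+e^{4.95})^L\le e^{5L}\le e^{\omega/2}$, and the second is at most $e^{(1+\omega)/2}\le e^\omega$.

Next put $W=2+40p/\omega$. We claim that $(1+q)\lceil p/L\rceil\le W$. For $\omega<20$, this holds because $L=1$ and $1+q\le40/\omega$. For $\omega\ge20$, it holds because $q=1$ and either $L=p$ or $L\ge\omega/20$. Time shifts commute with differentiation, so we can apply Lemma~\ref{L1} to the factors of \eqref{filter} in turn. For $j\ge M$, this yields
\[
\Big\|x^*(jH)-\sum_sb_sx^*((j-s)H)\Big\|\le Rc_pH^p,\qquad R=\prod_\iota R_{p_\iota}(1)\le W^{p-1}.
\]
By \eqref{contract}, the errors $\varepsilon_j=\|z_j-x^*(jH)\|$ therefore obey
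\begin{equation}\label{rec}
\varepsilon_j\le e^{-\omega}\Big(\sum_s|b_s|\varepsilon_{j-s}+Rc_pH^p\Big),\qquad j\ge M.
\end{equation}
Let $C_0=\sqrt e\max_{0\le j<M}\varepsilon_j$. Then
\begin{equation}\label{stage}
\varepsilon_j\le C_0\gamma_0^j+\bar\varepsilon,\qquad \bar\varepsilon=e^{-\omega}(1+2/\omega)W^{p-1}c_pH^p.
\end{equation}
This is clear for $j<M$. For $j\ge M$ it follows by induction from \eqref{gain}, \eqref{rec} and $(1-e^{-\omega/2})(1+2/\omega)\ge1$.

If $B=1$, then $x_k^i=z_k$ and $\bar\varepsilon\le e^{-\omega}c_p(Wh)^p\le c_p(40h)^p\Phi_p(\omega)$. Since $\omega\ge\sigma/20$, we obtain \eqref{upper}.

If $B>1$, then $\omega\le1/2$, $L=1$ and $(2+q)p\le W\le41p/\omega$. Let $k=jB+s$ with $j\ge M$. Lemma~\ref{L1} with $\xi=1+s/B$, together with \eqref{stage}, gives
\[
\|x_k^i-x^*(t_k)\|\le e^\omega\big(C_0\gamma_0^{j-M}+\bar\varepsilon\big)+2W^{p-1}c_pH^p
\le e^{3/2}C_0\gamma^k+\tfrac12c_p(WH)^p,
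\]
where we used $3+2/\omega\le W/2$. By Lemma~\ref{L2}, $\sigma/20\le\omega/B\le1/4$. Hence $WH\le41h\cdot20p/\sigma$ and $\frac12\le e^{-\sigma/20}$, which gives \eqref{upper}. Enlarging $C_1$ covers the first $M$ stages.
\end{proof}

\begin{remark}
For $\tau=1$, the bound in \cite[Theorem~1]{CMYH} on the stacked estimates has the constant
\[
C_2=\frac{c_2\sqrt Nq(q+1)\rho}{2q-2\rho(q+2)},\qquad q>\frac{2\rho}{1-\rho}.
\]
The first diagonal entry of the matrix in their Lemma~3 gives $1-\rho^2\le\mu^2/(2N^2\theta^2)$. Thus $C_2\ge c_2\sqrt N(1-\rho^2)^{-2}\ge4c_2\sqrt N\,N^4(\theta/\mu)^4$. Theorem~\ref{T1} replaces $C_2$ by $O(c_2\sqrt N\,D^2\kappa^4)$, and $\kappa^4\le N^2(\theta/\mu)^4$.

The proof for $B=1$ uses the correction only through \eqref{contract}. So the predictor \eqref{filter} also gives order $h^p$ with any other corrector that contracts the stacked error, including a single consensus-gradient step.
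\end{remark}

We now turn to the lower bound. The NE will keep moving in new random directions, and the game will disclose each direction as late as possible. Lemma~\ref{L3} provides the amplitude of a direction as a function of the time left until it is public. Lemma~\ref{L4} provides the games, and Lemma~\ref{L5} interpolates between samples.

\begin{lemma}\label{L3}
For every $\nu>0$ there is a finitely supported real sequence $(\phi_s)_{s\ge0}$ with
\[
\|\phi\|=1,\qquad\phi_0=\sqrt{1-e^{-2\nu}},\qquad\|\Delta^p\phi\|\le\Big(\frac{12}{1+p/\nu}\Big)^p.
\]
Moreover, $|\phi_s|\le\sqrt2\,\phi_0$ for all $s$, and $\phi_s\ge\frac34\phi_0$ whenever $s\nu\le1/8$.
\end{lemma}

Given $\epsilon>0$, we say that $y\in\R^n$ \emph{misses} a unit vector $u$ if $u^Ty\le\epsilon\|y\|$. Put $\varrho=e^{-3/\kappa}$. For $r\ge1$, let $(\pi_1,\dots,\pi_r)$ be $(1,\varrho,\dots,\varrho^{r-1})$ divided by its norm.

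\begin{lemma}\label{L4}
Let $\kappa\ge12$, $\alpha,\beta>0$ and $\alpha^2+\beta^2=1$. In each case below there is a two-player game on $\R^n\times\R^n$ whose pseudogradient $G=(G_1,G_2)$ satisfies Assumption~\ref{A2} and vanishes at $y_i^*=\alpha v_i+\beta w_i$, $i=1,2$. It has the stated property for some $\epsilon\in(0,\beta/3]$ that depends neither on $n$ nor on the vectors.

i) Let $4/\kappa\le\alpha\le1/\sqrt2$, and let $v_i,w_i$ be orthonormal for each $i$. If $y_1$ misses $w_1$, $y_2$ misses $w_2$ and $y_{i'}$ misses $v_{i'}$, then $G_i(y)$ equals a fixed continuous function of $y$ and $v_i$.

ii) Let $\beta=\varrho^r$, let $u_{i,1},\dots,u_{i,r},w_i$ be orthonormal for each $i$, and let $v_i=\sum_l\pi_lu_{i,l}$. Put $\bar u_{i,l}=u_{i,l}$ for $l<r$ and $\bar u_{i,r}=\sqrt{1-\varrho^2}\,u_{i,r}+\varrho w_i$. If $1\le l\le r$ and $y_{i'}$ misses $\bar u_{i',l},\dots,\bar u_{i',r}$, then $G_i(y)$ equals a fixed continuous function of $y$, $u_{i,1},\dots,u_{i,l}$ and $u_{i',1},\dots,u_{i',l-1}$.
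\end{lemma}

\begin{lemma}\label{L5}
There is a $C^p$ function $\Psi:\R\to\R$ that vanishes on $(-\infty,-p]$ and at the negative integers, equals the polynomial $\binom{t+p-1}{p-1}$ for $t\ge0$, and satisfies $\sum_{k\in\mathbb Z}|\Psi^{(p)}(t-k)|\le24^p$ for all $t$.
\end{lemma}

\begin{theorem}\label{T2}
Fix integers $p,\tau,D,Q\ge1$ and numbers $c_p,h,\mu>0$, $\kappa\ge12$.

i) For every connected graph of diameter $D$ there is $n$ with the following property. If $n_i=n$ for all $i$, then for every distributed algorithm there is a game satisfying Assumptions~\ref{A1} and~\ref{A2} on which, almost surely,
\begin{equation}\label{lower}
\limsup_{k\to\infty}\|x_k-x^*(t_k)\|\ge\frac{c_p}{6}\Big(\frac h{288}\Big)^p\Phi_p(32\sigma).
\end{equation}

ii) There is a graph of diameter $D$ on which the same holds with $n_i=1$ for all $i$.

In both cases, $x^*$ and its first $p$ derivatives are bounded.
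\end{theorem}

\begin{proof}
Label two players at distance $D$ as $1$ and $2$. Every other player has the cost $\frac\mu2\|x_i\|^2$ at all times. We construct a random episode of fixed length and then repeat it.

\emph{Step 1: parameters.} Set
\[
(m,r,\nu)=\begin{cases}\big(\lfloor D/\tau\rfloor,\ 1,\ 16/(m\kappa^2)\big),&\tau\le D,\\
\big(1,\ \lceil\tau/D\rceil,\ 3r/\kappa\big),&\tau>D.\end{cases}
\]
Then $\nu\le32\sigma$. Take $\phi$ from Lemma~\ref{L3}, supported in $[0,\bar s]$ with $\bar s\ge m$, and define $\alpha,\beta\ge0$ by $\alpha^2=\sum_{s<m}\phi_s^2=1-\beta^2$.

If $\tau\le D$, then $m\nu\le1/9$, so $\frac{16}9\nu\le\phi_0^2\le2\nu$. Lemma~\ref{L3} gives $16/\kappa^2=m\nu\le\alpha^2\le4m\nu<1/2$, and Lemma~\ref{L4}-i) applies. If $\tau>D$, then $\beta=e^{-\nu}=\varrho^r$, and Lemma~\ref{L4}-ii) applies. In both cases $\beta\ge e^{-\nu}/\sqrt2$. Let $\epsilon$ be given by Lemma~\ref{L4}. Put
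\[
\Lambda=\Big(\frac{12}{1+p/\nu}\Big)^p,\qquad E=\frac{c_p}{2\Lambda}\Big(\frac h{24}\Big)^p,\qquad E_k=\frac{[k]_+}{K}E,
\]
where $K$ is an integer with $p2^p/K\le(\sqrt2-1)\Lambda$.

\emph{Step 2: the trajectory.} We use local time, in which the episode starts at sample $-p$. Independently for $i=1,2$, draw a uniformly random orthonormal family
\[
u_{i,j,l}\in\R^n,\qquad 2-m\le j\le K+\bar s,\quad 1\le l\le r.
\]
Its size $P$ does not depend on $n$. Put $e_{i,j}=\sum_l\pi_lu_{i,j,l}$ and
\[
d_{i,k}=\sum_{s=0}^{\bar s}\Big(\sum_{l=0}^p(-1)^l\binom plE_{k-l}\phi_{s+l}\Big)e_{i,k-m+1+s},\qquad
x_i^*(t)=\sum_{k=1}^K\Psi(t/h-k)\,d_{i,k}.
\]
Since $|E_k-E_{k-l}|\le pE/K$, we have $\|d_{i,k}\|\le E(\|\Delta^p\phi\|+p2^p/K)\le\sqrt2E\Lambda$. Lemma~\ref{L5} then gives $\|(x^*)^{(p)}\|\le2E\Lambda(24/h)^p=c_p$.

The values of $\Psi$ at the integers are the coefficients of $(1-X)^{-p}$. Hence $x^*(t_k)=0$ for $k\le0$, and $\sum_l(-1)^l\binom plx_i^*(t_{k-l})=d_{i,k}$ for $1\le k\le K$. By induction on $k\le K$, the coefficient of $e_{i,k-m+1+s}$ in $x_i^*(t_k)$ is $E_k\phi_s$ for every $s\ge0$. Thus, for $1\le k\le K$,
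\begin{equation}\label{decomp}
x_i^*(t_k)=o_{i,k}+E_k(\alpha v_{i,k}+\beta w_{i,k}).
\end{equation}
Here $o_{i,k}$ is a combination of the $e_{i,j}$, $j\le k-m$, with nonrandom coefficients, and
\[
v_{i,k}=\frac1\alpha\sum_{s<m}\phi_se_{i,k-m+1+s},\qquad w_{i,k}=\frac1\beta\sum_{s\ge m}\phi_se_{i,k-m+1+s}
\]
are orthonormal.

For $t\ge t_K$, the trajectory is a polynomial of degree less than $p$ whose coefficients have a nonrandom bound. Multiply it there by $\psi((t-t_K)/T)$, where $\psi$ is a fixed smooth function equal to $1$ near $0$ and to $0$ on $[1,\infty)$. By the Leibniz rule, the $p$th derivative of the product is $O(1/T)$. It is at most $c_p$ when $T$ is a large enough multiple of $h$. The episode ends at time $t_K+T$, so it begins and ends at rest at the origin.

\emph{Step 3: the games.} For $1\le k\le K$, let $G$ be the map of Lemma~\ref{L4} for $v_i=v_{i,k}$, $w_i=w_{i,k}$ and, in case ii), $u_{i,l}=u_{i,k,l}$. Set
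\[
\nabla_iJ_i^{t_k}(x)=E_kG_i(y)\quad(i=1,2),\qquad y=\frac1{E_k}\big(x_1-o_{1,k},\,x_2-o_{2,k}\big).
\]
Assumption~\ref{A2} holds, and the NE is $x^*(t_k)$ by \eqref{decomp}. At all other samples use the costs $\frac\mu2\|x_i-x_i^*(t_k)\|^2$. Between two samples, translate the two sampled games so that each has the NE $x^*(t)$, and interpolate linearly between them. This preserves Assumption~\ref{A2}.

\emph{Step 4: what the players can learn.} Condition on the randomness of the algorithm and on all earlier episodes. The sampled games with $k\le0$ do not depend on the new vectors. For $1\le k\le K$ and $1\le s\le\tau$, call $u_{i,j,l}$ \emph{available} to player $i_0$ in round $k\tau+s$ if
\[
j\le k-m\qquad\text{or}\qquad(k-j)\tau+s>(l-1)D+\operatorname{dist}(i,i_0).
\]
This is a nonrandom condition on the indices. A vector available to a player is available to that player and to its neighbors in the next round. No vector with $j>k$ is available to anyone during sample $k$.

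Consider player $i\in\{1,2\}$ in round $k\tau+s$. The shifts $o_{1,k},o_{2,k}$ involve only available vectors, and $w_{1,k},w_{2,k}$ involve only unavailable ones.
\begin{itemize}
\item Let $\tau\le D$. For $k-m<j\le k$ we have $0<(k-j)\tau+s\le m\tau\le D$. So $v_{i,k}$ involves only available vectors, and $v_{i',k}$ only unavailable ones.
\item Let $\tau>D$ and $l=\lceil s/D\rceil\le r$. Then $u_{i,k,l'}$ is available exactly when $l'\le l$, and $u_{i',k,l'}$ exactly when $l'<l$.
\end{itemize}
In either case, Lemma~\ref{L4} attaches to each evaluation at most $r+2$ tests. Each test asks that a block of $y$ miss a unit vector that is a fixed combination of unavailable vectors from one family. If all tests are passed, the answer equals a function of the evaluation point and the available vectors.

Consider the auxiliary run in which that function is always returned. By induction over the rounds, all data held by a player when it evaluates a gradient or sends a message depend only on the vectors available to it. Given these vectors, each tested point is fixed, while the tested unit vector is uniform on the sphere of a subspace of dimension at least $n-P$. A spherical cap $\{u:u_1\ge\epsilon\}$ of the unit sphere in $\R^{n'}$ has measure at most $e^{-n'\epsilon^2/2}$ \cite[Lemma~2.2]{Ball}. So each test fails with probability at most $e^{-(n-P)\epsilon^2/2}$.

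In the auxiliary run, $\hat y=(x_{1,K}-o_{1,K})/E$ depends only on vectors with $j\le K$. The same bound therefore applies to one further test, namely that $\hat y$ miss $w_{1,K}$. Choose $n>P$ with
\begin{equation}\label{dim}
\big(2nQ\tau K(r+2)+1\big)e^{-(n-P)\epsilon^2/2}\le\tfrac12.
\end{equation}
With probability at least $1/2$ all tests are passed, even if players $1$ and $2$ each make $nQ$ evaluations per round. On this event, the true run coincides with the auxiliary run up to the end of sample $K$. With $y_1^*=\alpha v_{1,K}+\beta w_{1,K}$, we then have
\[
\|\hat y-y_1^*\|\ge w_{1,K}^T(y_1^*-\hat y)\ge\beta-\epsilon\big(1+\|\hat y-y_1^*\|\big).
\]
Since $\epsilon\le\beta/3$, it follows that $\|\hat y-y_1^*\|\ge\beta/2$. Hence
\begin{equation}\label{episode}
\|x_K-x^*(t_K)\|\ge\frac{E\beta}2\ge\frac{c_p}{4\sqrt2}\Big(\frac h{288}\Big)^p\Phi_p(\nu)\ge\frac{c_p}6\Big(\frac h{288}\Big)^p\Phi_p(32\sigma).
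\end{equation}

\emph{Step 5: repetition.} Concatenate independent episodes. The resulting trajectory is $C^p$, and it is bounded together with its first $p$ derivatives. Given the past, each episode satisfies \eqref{episode} with probability at least $1/2$, so almost surely infinitely many do. By Fubini's theorem, some fixed realization of the episodes satisfies \eqref{lower} for almost every realization of the algorithm's randomness. This proves i).

For ii), take a path of length $D$ with scalar inner players. Replace each endpoint by a clique of $n$ scalar players, and join completely the groups that replace adjacent nodes. The new graph has diameter $D$. Give each member of clique $i\in\{1,2\}$ one coordinate of $x_i$ and the cost $J_i^t$. The pseudogradient is unchanged. Any algorithm on this graph can be simulated on the path with $nQ$ evaluations per round at each endpoint, which \eqref{dim} allows. The dimensions of the inner players played no role above, so \eqref{lower} follows.
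\end{proof}

For given strategy dimensions, the minimax error is the infimum over distributed algorithms of the supremum over games of $\mathbb E\limsup_k\|x_k-x^*(t_k)\|$. Let $\mathcal E$ be its supremum over the dimensions. For a fixed $C>0$ and $\sigma\le p$, we have $\Phi_p(C\sigma)^{1/p}=\Theta(p/\sigma)$. The two theorems therefore give the following.

\begin{corollary}\label{C1}
On every connected graph, for all $p,\tau,Q\ge1$ and $\kappa\ge12$,
\[
\mathcal E=\begin{cases}
c_p\,\Theta(p\kappa^2Dh/\tau)^p,&1\le\tau\le D,\\[2pt]
c_p\,\Theta(p\kappa Dh/\tau)^p,&D<\tau\le p\kappa D,\\[2pt]
c_p\,\Theta(h)^p\,e^{-\Theta(\tau/(\kappa D))},&\tau>p\kappa D.
\end{cases}
\]
All implied constants are absolute, and Algorithm~1 attains these rates with $Q=1$.
\end{corollary}

\begin{remark}
With $D+1$ rounds, a player can evaluate its current gradient at a point that depends on the current gradients of all the others. With $D$ rounds, the game may change before this information has crossed the network. The threshold thus relies on two features of the model: only current gradients are evaluated, as in the DPCA, and the coupling may change between samples. If expired costs can still be evaluated, then \eqref{eg} can be used for every $\tau$, and the proof of Theorem~\ref{T1} goes through with $\sigma=\tau/(\kappa D)$.

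Theorem~\ref{T2} needs a large total dimension, so it does not exclude better dimension-dependent bounds for small games. The absolute constants have not been optimized.
\end{remark}

\section{Example}
We revisit the surveillance game of \cite[Section~5]{CMYH}, with five robots on a ring, $h=0.1$ and $\tau=1$. The intruders are at $p_i^t=p_i^c+f(t)$, where $f(t)=5(\cos(t/20),\sin(t/10))$, and the target is at $b_t=\frac1{10}\sum_ip_i^t$. The partial gradients are
\[
\nabla_iJ_i^t(x)=0.2x_i+0.007\sum_{j=1}^5x_j-0.1p_i^t-0.135b_t.
\]
Each $x_i^*(t)$ is a constant plus $\frac{67}{94}f(t)$, so Assumption~\ref{A1} holds with $c_4=8\times10^{-4}$. The Jacobian is symmetric with eigenvalues $0.2$ and $0.235$. We can therefore use the stepsize $2/0.435$ in \eqref{gd}, which gives \eqref{contract} with $e^{-\omega}=7/87$. Here $D=B=2$ and $H=0.2$.

For this game we take $p=4$ and $q=L=1$. The predictor has the lags $1,2,5,10$ and the weights $\frac{25}9,-\frac{25}{12},\frac13,-\frac1{36}$. Their $\ell_1$ norm is $47/9$, and $R_4(1)=25/6$. The recursion \eqref{rec} yields $\limsup_j\varepsilon_j\le0.58\,c_4H^4$. At $\xi=3/2$, which is the worse of the two output offsets, the $\ell_1$ norm is $25/3$ and $R_4(3/2)<9.03$. Hence
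\[
\limsup_{k\to\infty}\|x_k^i-x^*(t_k)\|\le\big(\tfrac{25}3\cdot0.58+9.03\big)c_4H^4<1.8\times10^{-5}.
\]
The asymptotic error of the five stacked estimates is thus provably below $4.1\times10^{-5}$. The simulation in~\cite{CMYH} reports $0.07$ for the DPCA with the same graph, $h$ and $\tau$.

\section{Conclusion}
We determined the dimension-free minimax error of distributed NE tracking for every smoothness order, every connected graph and every number of rounds per sample, for $\kappa\ge12$ and up to the absolute constants in Corollary~\ref{C1}. Extrapolation on quadratically spaced nodes, followed by relayed gradient or extragradient steps, attains it. The dependence on the condition number changes as soon as the number of rounds exceeds the diameter. Sharp constants, games of small dimension and directed graphs are natural next questions.

\section{Appendix}
\subsection{Proof of Lemma~\ref{L1}}
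We have $a_0=\prod_{l=1}^{p-1}(1+\xi/(ql^2))\le e^{1.65\xi/q}$, because $\sum_{l\ge1}l^{-2}<1.65$. For $1\le l<p$,
\[
\prod_{l'\ne l}s_{l'}=\frac{\xi}{s_l}\,a_0\,q^{p-1}((p-1)!)^2,\qquad
\prod_{l'\ne l}|s_{l'}-s_l|=\frac{q^{p-1}}2(p-1-l)!\,(p-1+l)!.
\]
Since $(p-1-l)!\,(p-1+l)!\ge((p-1)!)^2$, we get $|a_l|\le2\xi a_0/(ql^2)$. Summing over $l$ gives the second bound, and $1+s\le e^s$ gives the third.

For a unit vector $u$, the Lagrange remainder formula for the scalar function $u^Tf$ bounds its extrapolation error by $cH^p\prod_ls_l/p!$. Maximizing over $u$ gives the vector estimate. Finally, $s_l\le(\xi+q)l^2$ for $l\ge1$, and $((p-1)!)^2/p!\le p^{p-1}$. \qed

\subsection{Proof of Lemma~\ref{L2}}
If $\tau\le D$, the only evaluation is in the first round of the stage, and the relay ends after $D\le B\tau$ rounds. If $\tau>D$, the last evaluation is in round $(2n_e-1)D+1\le\tau$, and the relay ends after $2n_eD\le B\tau$ rounds.

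If $\tau\le D$, then $B\le2D/\tau$, so $\omega/B\ge\sigma/4$. If $D<\tau<2D$, then $\omega/B=1/(10\kappa)\ge\sigma/20$. If $\tau\ge2D$, then $B=1$ and $n_e\ge\tau/(4D)$, so $\omega\ge\sigma/20$.

The contraction estimates are standard, and we include them to fix the constants. Write $x^*=x^*(jH)$. For \eqref{gd}, expanding the square gives $\|y^+-x^*\|^2\le(1-\kappa^{-2})\|y-x^*\|^2$. For \eqref{eg}, we have $\|y^+-\bar y\|\le\frac12\|\bar y-y\|$, and so
\begin{align*}
\|y^+-x^*\|^2-\|y-x^*\|^2
&=-\tfrac1\ell\langle F(\bar y),\bar y-x^*\rangle+\|y^+-\bar y\|^2-\|\bar y-y\|^2\\
&\le-\tfrac1\kappa\|\bar y-x^*\|^2-\tfrac34\|\bar y-y\|^2\le-\frac{\|y-x^*\|^2}{\kappa+4/3}.
\end{align*}
The last step uses the triangle and Cauchy--Schwarz inequalities. Since $\kappa+4/3\le5\kappa/2$, each extragradient step contracts by $e^{-1/(5\kappa)}$. \qed

\subsection{Proof of Lemma~\ref{L3}}
We use a state-space form of the discrete Laguerre all-pass filter. Let $\delta=e^{-\nu/p}$, let $Z$ be the $p\times p$ nilpotent shift matrix, and put $A=(\delta I+Z)(I+\delta Z)^{-1}$. Since $I-Z^TZ$ is a rank-one projection,
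\[
I-A^TA=(1-\delta^2)(I+\delta Z)^{-T}(I-Z^TZ)(I+\delta Z)^{-1}=cc^T
\]
for some vector $c$. In particular $\|A\|\le1$. The matrix $A$ is triangular with diagonal entries $\delta$. Hence $A^s\to0$ and $1-\|c\|^2=\det(A^TA)=e^{-2\nu}$. Telescoping gives $\sum_{s\ge0}(c^TA^sy)^2=\|y\|^2$ for every $y$.

Put $\phi_s=c^TA^sc/\|c\|$. Then $\|\phi\|=1$, $|\phi_s|\le\phi_0=\|c\|$ and $\|\Delta^p\phi\|\le\|(I-A)^p\|$. Now
\[
I-A=(1-\delta)(I-Z)(I+\delta Z)^{-1}.
\]
The Taylor coefficients of $(1-X)/(1+\delta X)$ are bounded in absolute value by those of $g(X)=(1+X)/(1-X)=1+2X+2X^2+\cdots$. Since $Z^p=0$ and $\|Z\|\le1$, only the first $p$ coefficients matter, and
\[
\|I-A\|\le(1-\delta)(2p-1)\le2\nu,\qquad
\|(I-A)^p\|\le(1-\delta)^p2^{p-1}g(\tfrac12)^p=\tfrac12\big(6(1-\delta)\big)^p.
\]
The first estimate gives $\phi_s\ge(1-2s\nu)\phi_0$. The second gives the required bound on $\|\Delta^p\phi\|$ with a spare factor $\frac12$, because $1-\delta\le\min\{1,\nu/p\}\le2/(1+p/\nu)$.

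To obtain finite support, set $\phi_s=0$ for $s>\bar s$, and multiply $\phi_1,\dots,\phi_{\bar s}$ by the factor that restores $\|\phi\|=1$. This factor is at least one and tends to one as $\bar s\to\infty$. The modified sequence converges in norm to the original one, so all the claims hold for large $\bar s$. \qed

\subsection{Proof of Lemma~\ref{L4}}
For a unit vector $u$, put $\chi_u(y)=u^Ty-\epsilon\sqrt{1+\|y\|^2}$. Then $\|\nabla\chi_u-u\|\le\epsilon$, the map $\nabla\chi_u$ is $\epsilon$-Lipschitz, and $\chi_u(y)<0$ when $y$ misses $u$. The constants in the $O(\epsilon)$ terms below do not depend on $n$ or on the vectors. It suffices to bound the ratio of the Lipschitz constant to the monotonicity modulus by a quantity whose limit as $\epsilon\to0$ is less than $\kappa$. We then fix a small $\epsilon$ and multiply $G$ by a positive constant.

i) Let $\operatorname{sat}(s)=\min\{[s]_+,2\}$, and define
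\begin{align*}
g_i(y)&=\operatorname{sat}\big(\chi_{v_i}(y_i)+[\chi_{w_{i'}}(y_{i'})]_+\big),\\
G_i(y)&=\lambda y_i-(\lambda\alpha+g^*)v_i+g_i(y)\nabla\chi_{v_i}(y_i)-g_{i'}(y)\nabla\chi_{w_i}(y_i),
\end{align*}
where $g^*=\alpha+\beta-2\sqrt2\epsilon$ and $\lambda=g^*/\beta$. For fixed $y_{i'}$, each of the last two terms has the form $f(\chi(y_i))\nabla\chi(y_i)$ with $f$ continuous. So $G_i$ is the gradient in $y_i$ of a cost function. For small $\epsilon$, we have $g_1(y^*)=g_2(y^*)=g^*$. Since $\nabla\chi_{v_i}-\nabla\chi_{w_i}=v_i-w_i$, it follows that $G_i(y^*)=(\lambda\beta-g^*)w_i=0$.

Under the three conditions in the statement, $g_{i'}(y)=0$ and $g_i(y)=\operatorname{sat}(\chi_{v_i}(y_i))$. Thus $G_i(y)$ involves only $y$ and $v_i$.

Take two points with difference $z=(z_1,z_2)$, and put $\hat v_i=v_i^Tz_i$ and $\hat w_i=w_i^Tz_i$. The functions $\operatorname{sat}$ and $[\cdot]_+$ are nondecreasing and $1$-Lipschitz. Hence the increment of $g_i$ is $\hat g_i+O(\epsilon)\|z\|$, where
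\[
\hat g_i=\vartheta_i(\hat v_i+\vartheta_i'\hat w_{i'})\qquad\text{for some }\vartheta_i,\vartheta_i'\in[0,1].
\]
Since $0\le g_i\le2$, the increment of $G_i$ is $\lambda z_i+\hat g_iv_i-\hat g_{i'}w_i+O(\epsilon)\|z\|$. We have
\[
\sum_i\|\hat g_iv_i-\hat g_{i'}w_i\|^2=2\sum_i\hat g_i^2\le4\|z\|^2.
\]
The inequality $ab\le(a+b)^2/4$ also gives
\[
\sum_i\langle\hat g_iv_i-\hat g_{i'}w_i,z_i\rangle
=-\sum_i\vartheta_i(\hat v_i+\vartheta_i'\hat w_{i'})(\hat w_{i'}-\hat v_i)\ge-\sum_i\hat w_{i'}^2\ge-\|z\|^2.
\]
So $G$ is $(\lambda+2+O(\epsilon))$-Lipschitz and $(\lambda-1-O(\epsilon))$-strongly monotone. As $\epsilon\to0$, we have $\lambda\to1+\alpha/\beta$, and the ratio tends to $1+3\beta/\alpha\le1+3\kappa/4<\kappa$.

ii) Write $u_{i,r+1}=w_i$. Then $y_i^*=\sum_{l=1}^{r+1}\eta_lu_{i,l}$, where $\eta_l=\sqrt{1-\varrho^2}\,\varrho^{l-1}$ for $l\le r$ and $\eta_{r+1}=\varrho^r$. The vectors $\bar u_{i,1},\dots,\bar u_{i,r}$ are orthonormal, and $\bar u_{i,l}^Ty_i^*=\eta_{l+1}/\varrho$. Give player $i$ the cost $\frac12\|y_i-T_i(y_{i'})\|^2$, where
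\[
T_i(y_{i'})=\eta_1u_{i,1}+\sum_{l'=1}^r\frac{\eta_{l'+1}}{\eta_{l'+1}/\varrho-\sqrt2\epsilon}\,\big[\chi_{\bar u_{i',l'}}(y_{i'})\big]_+\,u_{i,l'+1}.
\]
Then $G_i(y)=y_i-T_i(y_{i'})$, and $T_i(y_{i'}^*)=y_i^*$ for small $\epsilon$. If $y_{i'}$ misses $\bar u_{i',l},\dots,\bar u_{i',r}$, only the terms with $l'<l$ remain. This is the stated property.

By Bessel's inequality, $T_i$ is $(\varrho+O(\epsilon))$-Lipschitz. So $G$ is $(1+\varrho+O(\epsilon))$-Lipschitz and $(1-\varrho-O(\epsilon))$-strongly monotone. The ratio tends to $(1+\varrho)/(1-\varrho)\le1+2\kappa/3<\kappa$. \qed

\subsection{Proof of Lemma~\ref{L5}}
This is an interpolation estimate of Favard type; compare~\cite{dB}. Let
\[
\zeta(u)=\sum_{l=p+1}^{2p+1}\binom{2p+1}lu^l(1-u)^{2p+1-l}.
\]
Then $\zeta$ has a zero of order $p+1$ at $0$, and $1-\zeta$ has one at $1$. On $[-p,0]$, put
\[
\Psi(t)=\frac{\zeta(1+t/p)}{(p-1)!}\prod_{l=1}^{p-1}(t+l),
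\]
and define $\Psi$ elsewhere as in the statement. This function is $C^p$ and has the required zeros.

Let $t$ be a complex number within distance $p/2$ of $[-p,0]$, and put $u=1+t/p$. Then $|\zeta(u)|\le(|u|+|1-u|)^{2p+1}\le2^{2p+1}$ and $|t+l|\le3p/2$. Cauchy's estimate for the polynomial piece gives, on $[-p,0]$,
\[
|\Psi^{(p)}|\le p!\,(2/p)^p\,2^{2p+1}\frac{(3p/2)^{p-1}}{(p-1)!}=\tfrac43\,12^p.
\]
The derivative $\Psi^{(p)}$ vanishes outside $(-p,0)$. So at most $p$ terms of the sum are nonzero, and $\frac43p\,12^p\le24^p$. \qed

\end{document}
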